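# A Short Proof of Strong Convergence of a General Iterative Method for Variational Inequality, Mixed Equilibrium, and Fixed Point Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Wangkeeree and Wangkeeree (2009). Their method approximates a common solution, assumed to exist, of a monotone mixed equilibrium problem, a variational inequality for an inverse-strongly monotone mapping, and a fixed point problem for a strict pseudocontraction in a real Hilbert space. We treat the three inner operations as instances of one forward–backward step, and deduce convergence from one inequality for the distance to the limit. No preliminary bound on the iterates, asymptotic regularity, or selection of indices of Maingé type is needed. We keep the original bounds on the parameters, and the viscosity weights still tend to zero and have divergent sum. The contraction must be defined at the iterates, as the original statement tacitly requires. The conditions on differences of consecutive parameters, the self-adjointness of the linear operator, and the coercivity or boundedness assumption are not used.

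## 1. Introduction

In what follows, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$. Given $\Theta:C\times C\to\mathbb R$ and a proper function $\varphi:C\to\mathbb R\cup\{+\infty\}$, the mixed equilibrium problem [2, 3] asks for a point $q\in C$ with

$$\Theta(q,y)+\varphi(y)\ge\varphi(q),\quad\forall y\in C.\tag{1.1}$$

We write $\mathrm{MEP}(\Theta,\varphi)$ for its solution set. The choice $\varphi=0$, $\Theta(x,y)=\langle Bx,y-x\rangle$ gives the variational inequality for a mapping $B:C\to H$, whose solution set is $\mathrm{VI}(B,C)$. The fixed point set of a mapping $T$ is $F(T)$.

We use the following terms, the inequalities being required at all points of the domain:

(i) $B$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$;

(ii) $T$ is *$k$-strictly pseudocontractive*, where $0\le k<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2$;

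(iii) $f$ is a *$\beta$-contraction*, where $0<\beta<1$, if $\|f(x)-f(y)\|\le\beta\|x-y\|$;

(iv) a bounded linear operator $A$ on $H$ is *strongly positive* with coefficient $\overline\gamma>0$ if $\langle Ax,x\rangle\ge\overline\gamma\|x\|^2$.

The methods of Moudafi [4] and Yamada [5] were combined by Marino and Xu [6] in the iteration $x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n$ for a nonexpansive $T$. Liu [7] adapted it to equilibrium problems and strict pseudocontractions. Wangkeeree and Wangkeeree [1] then studied the following scheme, in which $x_1\in C$ and $u_n\in C$:

$$\begin{gathered}\Theta(u_n,y)+\varphi(y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge\varphi(u_n),\quad\forall y\in C,\\ y_n=\beta_nu_n+(1-\beta_n)Tu_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+\delta_nx_n+((1-\delta_n)I-\alpha_nA)P_C(y_n-\lambda_nBy_n).\end{gathered}\tag{1.2}$$

Their main result [1, Theorem 3.1] gives strong convergence to a point of $F(T)\cap\mathrm{VI}(B,C)\cap\mathrm{MEP}(\Theta,\varphi)$. In addition to the hypotheses of Theorem 3.1 below, it assumes that $A$ is self-adjoint, that $C$ is bounded or a coercivity condition holds, and that

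$$\beta_{n+1}-\beta_n\to0,\qquad\lambda_{n+1}-\lambda_n\to0,\qquad r_{n+1}-r_n\to0.\tag{1.3}$$

The proof bounds the iterates, derives $x_{n+1}-x_n\to0$ from Suzuki's lemma [8], and shows that several residuals vanish. It then identifies weak cluster points by three different arguments and concludes with Xu's lemma [9].

Shorter methods are known for related schemes. Maingé [10] avoided asymptotic regularity by distinguishing two cases and selecting indices at which the distance to the solution increases. For developments and variants, see Saejung and Yotkaew [11], Aoyama and Kohsaka [12], and Barros et al. [13, Lemma 3.1].

The shortest argument we know, and the one closest to ours, is that of Sulaver [14, Lemmas 2.1–2.3 and Theorem 3.1] for a two-stage viscosity scheme. It first bounds the iterates. It then applies a scalar lemma, which needs that bound, to the indices where the squared residual is $O(\alpha_n)$. Demiclosedness of the fixed point constraint is a hypothesis there, and the equilibrium constraint is treated separately.

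These works suggest the following questions.

**Question 1.** (i) Can one argument handle all three constraints in (1.2)?

(ii) Can convergence be proved without first bounding the iterates?

We answer both affirmatively. For (i), the three inner operations of (1.2) are forward–backward steps, and Lemma 2.2 covers them all. For (ii), we show directly that, with $z$ the expected limit and $\mu=\overline\gamma-\gamma\beta$, for every $\eta>0$,

$$\|x_{n+1}-z\|^2-\eta\le(1-\mu\alpha_n)\big(\|x_n-z\|^2-\eta\big)\quad\text{for all large }n.$$

The failure of this inequality at infinitely many indices would itself bound the iterates at those indices, and that is all the compactness we need.

Several ingredients are borrowed. Comparing the squared residual with $\alpha_n$ is the device used in [14], and we also recall it from earlier work on proximal algorithms, such as [15]. Subtracting $\eta$ is the usual way to prove Xu's lemma. The facts in Section 2 are classical and are credited there. That (1.3) can be removed is to be expected from [10–12]. Our contribution is the shorter proof.

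## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. The convergence proof uses the following textbook facts [16]:

- Banach's contraction principle holds.
- Bounded sequences in $H$ have weakly convergent subsequences.
- Closed convex sets are weakly closed, so lower semicontinuous convex functions are weakly lower semicontinuous.
- The metric projection $P_C$ is nonexpansive, and $p=P_Cx$ if and only if $p\in C$ and $\langle p-x,y-p\rangle\ge0$ for all $y\in C$.

An $\alpha$-inverse-strongly monotone mapping is monotone and $1/\alpha$-Lipschitz. Expanding $\|Tx-Ty\|^2$ with $T=I-(I-T)$ gives the observation of Browder and Petryshyn [17]:

$$T\text{ is }k\text{-strictly pseudocontractive}\iff I-T\text{ is }\tfrac{1-k}2\text{-inverse-strongly monotone}.\tag{2.1}$$

If $T$ maps $C$ into $C$, then $\mathrm{VI}(I-T,C)=F(T)$, as one sees by testing a solution $q$ with $y=Tq$.

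In this section $\varphi$ is proper, convex and lower semicontinuous, and $\Theta$ satisfies, for all $x,y,w\in C$:

(A1) $\Theta(x,x)=0$;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Theta(tw+(1-t)x,y)\le\Theta(x,y)$;

(A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

The first lemma is Minty's argument [18], in the form used for bifunctions in [3].

**Lemma 2.1.** *A point $q\in C$ belongs to $\mathrm{MEP}(\Theta,\varphi)$ if and only if*

$$\Theta(y,q)+\varphi(q)\le\varphi(y),\quad\forall y\in C.\tag{2.2}$$

*In particular, $\mathrm{MEP}(\Theta,\varphi)$ is closed and convex.*

*Proof.* Either condition forces $\varphi(q)<\infty$, and (1.1) implies (2.2) by (A2). Assume (2.2). Let $\varphi(y)<\infty$ and $y_t=ty+(1-t)q$, where $0<t<1$. Then $\Theta(y_t,q)\le\varphi(y_t)-\varphi(q)\le t(\varphi(y)-\varphi(q))$, so

$$0=\Theta(y_t,y_t)\le t\Theta(y_t,y)+(1-t)t\big(\varphi(y)-\varphi(q)\big).$$

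Divide by $t$ and use (A3) to obtain (1.1). Finally, (2.2) describes an intersection of closed convex sets. □

Let $M$ be $\kappa$-inverse-strongly monotone on a set containing $C$. The bifunction $\Theta_M(x,y)=\Theta(x,y)+\langle Mx,y-x\rangle$ again satisfies (A1)–(A4), because $M$ is monotone and continuous. For $\lambda>0$ and $x$ in the domain of $M$, call $x^+\in C$ a *$\lambda$-step from $x$* if

$$\Theta(x^+,y)+\varphi(y)+\Big\langle Mx+\frac{x^+-x}{\lambda},\,y-x^+\Big\rangle\ge\varphi(x^+),\quad\forall y\in C.\tag{2.3}$$

This is the familiar forward–backward step; compare [16, 19]. When $\Theta=0$ and $\varphi=0$, it means that $x^+=P_C(x-\lambda Mx)$.

**Lemma 2.2.** *Put $S=\mathrm{MEP}(\Theta_M,\varphi)$.*

(i) *If $x^+$ is a $\lambda$-step from $x$ and $p\in S$, then*

$$\|x^+-p\|^2\le\|x-p\|^2-\Big(1-\frac\lambda{2\kappa}\Big)\|x-x^+\|^2.$$

(ii) *If $x_n^+$ is a $\lambda_n$-step from $x_n$, $\liminf\lambda_n>0$, $x_n-x_n^+\to0$, and $x_n\rightharpoonup q$, then $q\in S$.*

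*Proof.* (i) Add (2.3) with $y=p$ to the inequality $\Theta_M(p,x^+)+\varphi(x^+)\ge\varphi(p)$. The values of $\varphi$ are finite and cancel. By (A2),

$$\begin{aligned}\frac1\lambda\langle x-x^+,x^+-p\rangle&\ge\langle Mx-Mp,x^+-p\rangle\\&\ge\kappa\|Mx-Mp\|^2-\|Mx-Mp\|\,\|x-x^+\|\ge-\frac{\|x-x^+\|^2}{4\kappa}.\end{aligned}$$

Insert this into $\|x-p\|^2=\|x^+-p\|^2+\|x-x^+\|^2+2\langle x-x^+,x^+-p\rangle$.

(ii) We have $x_n^+\rightharpoonup q$, so $q\in C$. Also $e_n:=Mx_n-Mx_n^++(x_n^+-x_n)/\lambda_n\to0$. By (2.3) and (A2) for $\Theta_M$,

$$\Theta_M(y,x_n^+)+\varphi(x_n^+)\le\varphi(y)+\langle e_n,y-x_n^+\rangle,\quad\forall y\in C.$$

Weak lower semicontinuity gives (2.2) for $\Theta_M$, and Lemma 2.1 applies. □

The last lemma plays no part in the convergence argument. It only shows that $u_n$ in (1.2) is well defined, a fact that [1] and [14] take from the literature. We include the finite intersection argument, which goes back to Blum and Oettli [3].

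**Lemma 2.3.** *For $x\in H$ and $r>0$, exactly one $u\in C$ satisfies*

$$\Theta(u,y)+\varphi(y)+\frac1r\langle y-u,u-x\rangle\ge\varphi(u),\quad\forall y\in C.$$

*Proof.* For $y\in\operatorname{dom}\varphi$, define on $C$

$$h_y(u)=\Theta(y,u)+\varphi(u)-\varphi(y)+\frac1r\langle u-x,u-y\rangle.$$

The function $\Theta(y,\cdot)+\varphi$ is proper, convex and lower semicontinuous, so it has a continuous affine minorant. Hence $K_y=\{h_y\le0\}$ is bounded, closed and convex, and thus weakly compact.

Suppose that $K_{y_1}\cap\dots\cap K_{y_m}=\emptyset$. Then $\max_ih_{y_i}\ge\rho$ on the compact set $Q=\operatorname{conv}\{y_1,\dots,y_m\}$, for some $\rho>0$. In $\mathbb R^m$, separate $(-\infty,\rho)^m$ from the convex set

$$\{\xi:\text{there is }u\in Q\text{ with }\xi_i\ge h_{y_i}(u)\text{ for all }i\}.$$

This gives weights $t_i\ge0$ with sum $1$ such that $\sum_it_ih_{y_i}\ge\rho$ on $Q$. But at $u=\sum_jt_jy_j$, convexity and (A2) give

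$$\sum_it_ih_{y_i}(u)\le\sum_{i,j}t_it_j\Theta(y_i,y_j)\le0,$$

a contradiction. By compactness, some $u$ lies in every $K_y$. Lemma 2.1, applied with $\varphi+r^{-1}\langle u-x,\cdot\rangle$ in place of $\varphi$, shows that $u$ is a solution. If $u'$ is another, testing each inequality with the other point and adding gives $\|u-u'\|^2\le0$. □

## 3. Main Results

The scheme (1.2) evaluates $f$ at $x_n$, which need not lie in $C$. We therefore make the domain of $f$ explicit; see Remark 3.2.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Suppose that $\Theta$ satisfies (A1)–(A4), that $\varphi:C\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, that $T:C\to C$ is $k$-strictly pseudocontractive, and that $B:C\to H$ is $\alpha$-inverse-strongly monotone, with*

$$\Omega:=F(T)\cap\mathrm{VI}(B,C)\cap\mathrm{MEP}(\Theta,\varphi)\ne\emptyset.$$

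*Let $A$ be a strongly positive bounded linear operator with coefficient $\overline\gamma$, let $f:E\to H$ be a $\beta$-contraction with $C\subset E\subset H$, and let $0<\gamma<\overline\gamma/\beta$. Let $\alpha_n,\beta_n,\delta_n\in[0,1]$ and $\lambda_n,r_n>0$ satisfy*

(D1) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(D2) *$0<\liminf\delta_n\le\limsup\delta_n<1$;*

(D3) *$k\le\beta_n<\varepsilon<1$ for all $n$;*

(D4) *$\lambda_n\in[a,b]$ for all $n$, where $0<a<b<2\alpha$;*

(D5) *$\liminf r_n>0$.*

*Let $\{x_n\}\subset E$, $\{u_n\}$ and $\{y_n\}$ be generated by (1.2). Then all three sequences converge strongly to the unique $z\in\Omega$ such that*

$$\langle(A-\gamma f)z,z-x\rangle\le0,\quad\forall x\in\Omega.\tag{3.1}$$

*Equivalently, $z=P_\Omega(I-A+\gamma f)(z)$.*

*Proof.* Put $v_n=P_C(y_n-\lambda_nBy_n)$. Note that $y_n=u_n-(1-\beta_n)(I-T)u_n$ belongs to $C$. By (2.1), each row of the following table is a step in the sense of (2.3).

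| Step | Data $(\Theta,\varphi,M)$ | $\lambda$ | $\kappa$ | Set $S$ |
|---|---|---|---|---|
| $x_n$ to $u_n$ | $(\Theta,\varphi,0)$ | $r_n$ | arbitrary | $\mathrm{MEP}(\Theta,\varphi)$ |
| $u_n$ to $y_n$ | $(0,0,I-T)$ | $1-\beta_n$ | $(1-k)/2$ | $F(T)$ |
| $y_n$ to $v_n$ | $(0,0,B)$ | $\lambda_n$ | $\alpha$ | $\mathrm{VI}(B,C)$ |

The rest of the proof has four steps.

*Step 1. The point $z$ exists and is unique.* By Lemma 2.1, $\Omega$ is closed and convex. Put

$$G=A-\gamma f,\qquad\mu=\overline\gamma-\gamma\beta>0,\qquad L=\|A\|+\gamma\beta.$$

Then $G$ is $L$-Lipschitz and $\langle Gx-Gy,x-y\rangle\ge\mu\|x-y\|^2$ on $E$. Hence

$$\|(I-\tau G)x-(I-\tau G)y\|^2\le(1-2\tau\mu+\tau^2L^2)\|x-y\|^2,$$

so $P_\Omega(I-\tau G)$ is a contraction of $\Omega$ for small $\tau>0$. For every $\tau>0$, including $\tau=1$, its fixed points are exactly the solutions of (3.1). This proves existence, uniqueness and the stated equivalence.

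*Step 2. A descent estimate.* Put

$$s_n=\|x_n-z\|,\qquad w_n=\delta_nx_n+(1-\delta_n)v_n,\qquad d_n=\operatorname{diam}\{x_n,u_n,y_n,v_n\}.$$

Apply Lemma 2.2(i) to the three rows, letting $\kappa\to\infty$ in the first and using $\beta_n\ge k$ in the second. With $\theta=1-b/(2\alpha)>0$, we get

$$\begin{aligned}\|u_n-z\|^2&\le s_n^2-\|x_n-u_n\|^2,\\ \|y_n-z\|^2&\le\|u_n-z\|^2,\\ \|v_n-z\|^2&\le\|y_n-z\|^2-\theta\|y_n-v_n\|^2.\end{aligned}\tag{3.2}$$

Therefore

$$\begin{aligned}\|w_n-z\|^2&=\delta_ns_n^2+(1-\delta_n)\|v_n-z\|^2-\delta_n(1-\delta_n)\|x_n-v_n\|^2\\&\le s_n^2-(1-\delta_n)\big(\|u_n-x_n\|^2+\delta_n\|x_n-v_n\|^2+\theta\|v_n-y_n\|^2\big).\end{aligned}$$

The three distances in the last line form a path through all four points, so their sum is at least $d_n$. By (D2), there is $c>0$ such that

$$\|w_n-z\|^2\le s_n^2-c\,d_n^2\quad\text{for all large }n.\tag{3.3}$$

*Step 3. For each $\eta>0$,*

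$$s_{n+1}^2-\eta\le(1-\mu\alpha_n)(s_n^2-\eta)\quad\text{for all large }n.\tag{3.4}$$

We have $x_{n+1}=w_n-\alpha_ng_n$, where $g_n=Av_n-\gamma f(x_n)$. Expanding $\|x_{n+1}-z\|^2$ and using (3.3) gives, for large $n$,

$$s_{n+1}^2-\eta\le(1-\mu\alpha_n)(s_n^2-\eta)+\alpha_nR_n-c\,d_n^2,$$

where

$$R_n=\mu(s_n^2-\eta)-2\langle g_n,w_n-z\rangle+\alpha_n\|g_n\|^2.$$

By (3.2), $\|w_n-z\|\le s_n$ and $\|g_n\|\le\|Gz\|+Ls_n$. Thus $R_n=O(1+s_n^2)$.

Suppose that the inequality in (3.4) fails for infinitely many $n$, and consider only these indices. For large $n$ we then have $c\,d_n^2<\alpha_nR_n$. Since $\alpha_n\to0$, it follows that

$$R_n>0,\qquad d_n=o(1+s_n).\tag{3.5}$$

Now $\|g_n-Gx_n\|\le\|A\|d_n$ and $\|w_n-x_n\|\le d_n$, so

$$\begin{aligned}\langle g_n,w_n-z\rangle&=\langle Gx_n,x_n-z\rangle+o(1+s_n^2)\\&\ge\mu s_n^2+\langle Gz,x_n-z\rangle+o(1+s_n^2).\end{aligned}$$

Also $\alpha_n\|g_n\|^2=o(1+s_n^2)$. Hence $R_n>0$ yields

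$$\mu\eta+\mu s_n^2+2\langle Gz,x_n-z\rangle\le o(1+s_n^2).\tag{3.6}$$

The left side is at least $\mu s_n^2-2\|Gz\|s_n$, so $s_n$ is bounded along our indices. Then $d_n\to0$ by (3.5), and along a subsequence $x_n,u_n,y_n$ have a common weak limit $q$. The step lengths in the table stay away from zero by (D3)–(D5), so Lemma 2.2(ii), applied to each row, gives $q\in\Omega$. Passing to the limit in (3.6) and using (3.1), we obtain

$$0<\mu\eta\le2\langle Gz,z-q\rangle\le0.$$

This contradiction proves (3.4).

*Step 4. Conclusion.* Choose $N$ so that (3.4) holds and $\mu\alpha_n\le1$ for $n\ge N$. Then

$$s_{n+1}^2-\eta\le(s_N^2-\eta)\prod_{j=N}^n(1-\mu\alpha_j),$$

and the product tends to zero because $\sum_j\alpha_j=\infty$. Thus $\limsup s_n^2\le\eta$ for every $\eta>0$, that is, $x_n\to z$. By (3.2), $u_n\to z$ and $y_n\to z$. □

**Remark 3.2.** In [1], $f$ maps $C$ into $C$, but the iterates can leave $C$. For example, take $C=[1,2]\subset\mathbb R$, $\Theta=\varphi=0$, $B=0$, $T=I$, $A=I$, $f\equiv1$, $\gamma=1/2$ and $x_1=1$. Then $x_2=1-\alpha_1/2$.

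So [1, Theorem 3.1] must be read either as assuming that the iterates stay in $C$, or as using a contraction defined on a larger set. Theorem 3.1 covers both readings and hence contains that theorem in full. When $E=H$, Lemma 2.3 shows that the sequences always exist. Any $\beta$-contraction on $C$ extends to one on $H$ as $f\circ P_C$.

**Remark 3.3.** The proof never compares parameters with different indices, so (1.3) is not needed. It requires no norm estimate for $(1-\delta_n)I-\alpha_nA$, which is where [1] uses self-adjointness. The endpoint $\beta_n=k$ needs no separate treatment. In that case the second line of (3.2) gives no decrease, but the other three sides of the quadrilateral $x_n,u_n,y_n,v_n$ control $\|u_n-y_n\|$.

Taking $\varphi=0$, $B=0$ and $k=\beta_n=0$ gives the following form of [1, Corollary 3.5], with no condition on $r_{n+1}-r_n$.

**Corollary 3.4.** *Let $C,\Theta,A,f,\gamma$ be as in Theorem 3.1, with $E=H$. Let $T:C\to C$ be nonexpansive, with $\Omega:=F(T)\cap\mathrm{MEP}(\Theta,0)\neq\emptyset$. Assume (D1), (D2) and (D5). Define $u_n$ by the first line of (1.2) with $\varphi=0$, and set*

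$$x_{n+1}=\alpha_n\gamma f(x_n)+\delta_nx_n+((1-\delta_n)I-\alpha_nA)Tu_n.$$

*Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the solution of (3.1).*

## 4. Applications

The applications in [1] carry over without (1.3). Consider first the minimization of a proper, convex, lower semicontinuous function $\varphi$ on $C$, and assume that a minimizer exists. Take $\Theta=0$, $B=0$, $T=I$, $A=I$, $\gamma=1$ and $f\equiv x_1$. The scheme becomes

$$u_n=\operatorname*{argmin}_{y\in C}\Big\{\varphi(y)+\frac1{2r_n}\|y-x_n\|^2\Big\},\qquad x_{n+1}=\alpha_nx_1+\delta_nx_n+(1-\delta_n-\alpha_n)u_n.$$

Under (D1), (D2) and (D5), Theorem 3.1 shows that $\{x_n\}$ converges strongly to the minimizer nearest to $x_1$.

We next consider two finite families of mappings.

**Theorem 4.1.** *Let $C,\Theta,\varphi,A,f,\gamma$ be as in Theorem 3.1, with $E=H$. For $1\le i\le N$, let $T_i:C\to C$ be $k$-strictly pseudocontractive and $S_i:C\to H$ be $k'$-strictly pseudocontractive. Suppose that*

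$$\Omega:=\bigcap_iF(T_i)\cap\bigcap_iF(S_i)\cap\mathrm{MEP}(\Theta,\varphi)\ne\emptyset.$$

*Let $\{\eta_i\}$ and $\{\xi_i\}$ be positive weights, each with sum $1$, and assume (D1)–(D5) with $\alpha=(1-k')/2$. Then the sequences generated by (1.2) with $T=\sum_i\eta_iT_i$ and $B=I-\sum_i\xi_iS_i$ converge strongly to the solution of (3.1).*

*Proof.* By (2.1) and the convexity of $\|\cdot\|^2$, the mapping $B$ is $\alpha$-inverse-strongly monotone and $T$ is $k$-strictly pseudocontractive. Fix $p\in\Omega$. If $q\in\mathrm{VI}(B,C)$, then

$$0\ge\langle Bq,q-p\rangle=\sum_i\xi_i\langle(I-S_i)q-(I-S_i)p,\,q-p\rangle\ge\alpha\sum_i\xi_i\|q-S_iq\|^2.$$

Hence $\mathrm{VI}(B,C)\subset\bigcap_iF(S_i)$, and the reverse inclusion is clear. In the same way, $F(T)=\mathrm{VI}(I-T,C)=\bigcap_iF(T_i)$. Now apply Theorem 3.1. □
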